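# On the Divergence of Muon: The Sharp Weight-Decay Threshold of Newton–Schulz Orthogonalization

Claude

*Autonomous unpublished manuscript*

## Abstract

In practice, Muon combines a few Newton–Schulz (NS) steps with decoupled weight decay. Chang et al. (2025) proved anytime stationarity rates for this combination when the decay is small and vanishes quickly. We show that a restriction of this kind is necessary, and we locate it exactly. Each NS map has an alignment constant $\alpha\in(0,1]$, and each schedule has a saturation level $\theta$.

If $\theta<\alpha$, the one-batch and two-batch variants of Muon keep their rates $\widetilde{\mathcal O}(T^{-1/4})$ and $\widetilde{\mathcal O}(T^{-1/3})$. If $\theta>\alpha$, **the loss can diverge to infinity**. This occurs with exact gradients, vanishing learning rates and vanishing weight decay, on a smooth Polyak–Łojasiewicz loss whose only stationary point is its minimizer at the origin.

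Exact orthogonalization has $\alpha=1$ and no such transition, whereas every nonlinear NS polynomial has $\alpha<1$. For constant decay and zero initialization, the small-step descent guarantee ends exactly when the total decay passes $\ln\frac1{1-\alpha}$. For the standard five-step implementation, this number is below $0.87$.

**Keywords:** Muon, decoupled weight decay, Newton–Schulz iteration, variance reduction, divergence, Polyak–Łojasiewicz condition

## 1 Introduction

Muon (Jordan et al., 2024) updates a weight matrix along its approximately orthogonalized momentum. With exact orthogonalization, decoupled weight decay makes it a Frank–Wolfe method (Chen et al., 2025; Pethick et al., 2025; Sfyraki and Wang, 2025). Without weight decay, a sufficiently accurate approximation affects only the constants in its rate (Shulgin et al., 2025; Kim and Oh, 2026). It is natural to expect that the two features are also harmless together.

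Chang et al. (2025) analyze the combination with the original NS coefficients and momentum variance reduction (MVR). For $m\times n$ matrices, their $\widetilde{\mathcal O}(T^{-1/3})$ rate requires $\lambda_t\le\lambda t^{-1/3}$ with $\lambda<8/(45\sqrt n)$. This raises the question studied here: how much weight decay can practical Muon tolerate, and is the answer the same as for exact Muon?

**Table 1.** Guarantees by orthogonalization and weight decay. Section 3.2 defines $\alpha$ and $\theta_t$, and $\theta=\lim\theta_t$.

| | Orthogonalization | Weight decay | Conclusion |
|---|---|---|---|
| Chen et al. (2025); Sfyraki and Wang (2025) | exact | constant | constrained stationarity |
| Shulgin et al. (2025); Kim and Oh (2026) | inexact | none | rate $T^{-1/4}$ |
| Chang et al. (2025) | original NS | $\theta<8/(15\sqrt n)$ | rates $T^{-1/4}$, $T^{-1/3}$ |
| Theorem 1 | any NS polynomial | $\theta<\alpha$ | rates $T^{-1/4}$, $T^{-1/3}$ |
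| **Theorem 2** | any NS polynomial | $\theta>\alpha$ | **loss grows like $\lambda_t^{-2}$** |

Our contributions are as follows.

- We identify the exact threshold $\theta=\alpha$. Below it, both MVR rates hold.
- Above it, we prove divergence under the Polyak–Łojasiewicz (PL) condition. In particular, the exponent in $\lambda_t\le\lambda t^{-1/3}$ cannot be lowered, and we find the critical value of $\lambda$.
- For constant weight decay, we find the exact total decay up to which small steps are guaranteed not to raise the loss.
- We estimate $\alpha$. With the original coefficients it stays away from one at every depth. With the classical cubic, each further NS step adds a fixed amount to the tolerable total decay, up to a bounded overall error.

• **Organization.** Section 2 discusses earlier work, and Section 3 defines the algorithm and the threshold. Section 4 states the theorems, and Section 5 concludes. The proofs are in the appendices.

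• **Notations.** Matrices lie in $\mathbb R^{m\times n}$ with $m\ge n\ge3$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Frobenius inner product and norm, and $\|\cdot\|_2$, $\|\cdot\|_*$ for the spectral and nuclear norms. The map $\operatorname{msign}$ replaces every positive singular value by one. We set $(A\otimes B)Y=\langle B,Y\rangle A$. The letters $c,C$ denote positive constants that do not depend on $t$ and may change between lines.

## 2 Related Work

### 2.1 Decoupled Weight Decay

Xie and Li (2024) relate AdamW to a norm constraint, and Wang and Aitchison (2024) interpret its weights as a moving average of past updates. The constrained view of Muon cited above rests on $\operatorname{msign}$ being an exact linear minimization oracle (LMO). Apte (2026) observes that constant decay keeps Muon away from minimizers outside the constraint ball. Our obstruction is different: the decay vanishes, and it points toward the minimizer.

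### 2.2 Analysis of Practical Muon

Finite NS iterations are also studied by Li and Tan (2026), who consider last-iterate stationarity. Wang et al. (2026) express a weight-decayed step with standard NS as a generalized Frank–Wolfe step on a time-varying objective. Li and Tsuchiya (2026) and Shulgin et al. (2026) exhibit settings in which finite NS is better than exact orthogonalization.

On the negative side, Parshakova et al. (2026) show that Muon with fixed momentum need not converge on convex Lipschitz losses. Their result is in the tradition of the counterexample of Reddi et al. (2018) for Adam. Our losses are smooth, and the failure persists when the momentum equals the true gradient.

## 3 Revisiting Muon with Weight Decay

### 3.1 Practical Muon-MVR

We minimize $f(X)=\mathbb E_\xi f(X;\xi)$ using the algorithm of Chang et al. (2025). It starts from $M_1=\nabla f(X_1;\xi_1)$ and sets

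$$
\begin{aligned}
M_t&=\beta_tM_{t-1}+(1-\beta_t)\nabla f(X_t;\xi_t)+\gamma_t\beta_t\big(\nabla f(X_t;\xi_t)-\nabla f(X_{t-1};\xi_t')\big),\\
X_{t+1}&=(1-\eta_t\lambda_t)X_t-\eta_tQ(M_t).
\end{aligned}\tag{1}
$$

▶ **Option MVR1** takes $\xi_t'=\xi_{t-1}$. It includes ordinary and Nesterov momentum.

▶ **Option MVR2** takes $\xi_t'=\xi_t$, as in STORM (Cutkosky and Orabona, 2019).

Throughout, $\eta_t>0$, $0\le\eta_t\lambda_t\le1$, $\beta_t\in[0,1)$ and $\gamma_t\in[0,1]$. A constant multiplying $Q$ can be absorbed into $\eta_t$ and $\lambda_t$. The tracking error is $S_t=M_t-\nabla f(X_t)$.

Let $\phi$ be an odd polynomial that is positive on $(0,1]$. Its **NS map** sends a matrix with singular value decomposition $G=U\Sigma V^\top$ to

$$
Q(G)=U\phi(\Sigma/\|G\|)V^\top,\qquad Q(0)=0.
$$

Standard Muon takes $\phi$ to be the $K$-fold composition of

$$
p_{\rm ns}(s)=3.4445s-4.7750s^3+2.0315s^5,
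$$

usually with $K=5$. Every NS map is analytic away from zero, commutes with orthogonal transformations, and is scale invariant. Its derivative therefore satisfies

$$
\mathrm dQ(rG)=r^{-1}\mathrm dQ(G)\quad(r>0),\qquad \mathrm dQ(G)G=0.\tag{2}
$$

### 3.2 Alignment and Saturation

Let $Q$ be an NS map or $\operatorname{msign}$. The convex hull $\mathcal C$ of its range is a symmetric convex body. Define

$$
D=\max_G\|Q(G)\|,\qquad \|G\|_Q=\max_H\langle G,Q(H)\rangle,\qquad
\alpha=\inf_{G\ne0}\frac{\langle G,Q(G)\rangle}{\|G\|_Q}.
$$

The **alignment constant** $\alpha$ compares the chosen update with the best update that the same map can produce. For an NS map,

$$
\phi(n^{-1/2})\|G\|_*\le\|G\|_Q\le D\|G\|.
$$

Choose $R_1\ge0$ with $X_1\in R_1\mathcal C$, and put

$$
R_{t+1}=(1-\eta_t\lambda_t)R_t+\eta_t,\qquad \theta_t=\lambda_tR_t.\tag{3}
$$

By convexity, $X_t\in R_t\mathcal C$ for all $t$. The **saturation** $\theta_t$ thus bounds the decay term in units of the update. If $\lambda_t\to0$, its limit does not depend on $R_1$.

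**Proposition 1.**

1. For $\operatorname{msign}$ and for linear $\phi$, we have $\alpha=1$. For every nonlinear $\phi$, we have $0<\alpha<1$.
2. For $K\ge1$ steps of $p_{\rm ns}$,
$$\frac45\cdot\frac{4\cdot3^K}{n+6\cdot3^K}\le\alpha<0.95.$$
For $K=5$, we have $\alpha<0.58$.
3. For $K$ steps of the cubic $(3s-s^3)/2$, with $\ell=(3/2)^K\ge3n$,
$$\frac n{18\ell}\le1-\alpha\le\frac n{e\ell}.$$

See Appendix B for the proof.

## 4 Convergence and Divergence Analysis

**Assumption 1.** The loss is $L$-smooth and has finite infimum $f^*$. The stochastic gradients are unbiased, with variance at most $\sigma^2$.

**Assumption 2.** For all $X,Y$, we have $\mathbb E\|\nabla f(X;\xi)-\nabla f(Y;\xi)\|^2\le L^2\|X-Y\|^2$.

### 4.1 Convergence Below the Threshold

**Theorem 1.** Let $Q$ be an NS map or $\operatorname{msign}$, and let Assumption 1 hold. Consider either of the following settings.

1. MVR1 with $\gamma_t=0$, $\eta_t=t^{-3/4}$ and $\beta_t=1-t^{-1/2}$.
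2. MVR2 with $\gamma_t=1$ and $\eta_t=1-\beta_t=t^{-2/3}$, under Assumption 2.

If $\theta_t\le\alpha$ for all $t\le T$, then

$$
\sum_{t=1}^T\eta_t(\alpha-\theta_t)\,\mathbb E\|\nabla f(X_t)\|_Q\le f(X_1)-f^*+26D(\sigma+LD)(1+\ln T).\tag{4}
$$

If $\limsup\theta_t<\alpha$, then $\frac1T\sum_{t\le T}\mathbb E\|\nabla f(X_t)\|_*$ is $\widetilde{\mathcal O}(T^{-1/4})$ for MVR1 and $\widetilde{\mathcal O}(T^{-1/3})$ for MVR2.

See Appendix C for the proof.

### 4.2 Divergence Above the Threshold

Call $f$ a **centered PL loss** if its gradient is Lipschitz and

$$
c\|X\|^2\le f(X)\le C\|X\|^2,\qquad \|\nabla f(X)\|\ge c\|X\|\qquad\text{for all }X.
$$

Such a loss satisfies the PL inequality $\|\nabla f\|^2\ge2\mu(f-f^*)$ for some $\mu>0$. Its only stationary point is the origin. Gradient descent with a small step converges there linearly, and weight decay pulls toward the same point.

**Assumption 3.** The sequence $\gamma_t$ is monotone, and $\eta_t/(1-\beta_{t+1})$ is bounded.

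This covers all the schedules in the theorems of Chang et al. (2025). It also covers constant $\beta$ and $\gamma$ with any bounded learning rates.

**Theorem 2.** Let $Q$ be an NS map and let $\theta\in(\alpha,1]$. Run MVR1 or MVR2 with any schedule that satisfies Assumption 3, $\lambda_t\to0$ and $\theta_t\to\theta$.

1. **Exact gradients.** For every $X_1\ne0$, there is a centered PL loss on which
$$
f(X_t)\ge c\lambda_t^{-2},\qquad \|\nabla f(X_t)\|\ge c\lambda_t^{-1}\qquad\text{for all large }t.\tag{5}
$$
On that loss, (5) also holds from every starting point near $X_1$.
2. **One loss for all schedules.** There is a centered PL loss, depending only on $Q$ and $\theta$, with the following property. Suppose that $\lambda_t\sqrt{\ln t}\to0$ and that the gradients carry additive isotropic Gaussian noise of any positive variance. Then, from every $X_1$, both bounds in (5) hold in expectation.

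See Appendices D and E for the proof. The growth in (5) has the largest possible order, since $\|X_t\|\le DR_t=\mathcal O(1/\lambda_t)$.

**Remark 1.** After many steps along $-Q(H)$, the decay term $-\lambda_tX_t$ is close to $\theta Q(H)$. If the gradient then turns to $G$, the loss changes at rate

$$
\theta\langle G,Q(H)\rangle-\langle G,Q(G)\rangle.
$$

This can be positive exactly when $\theta>\alpha$. Since $Q$ ignores the size of the gradient, the uphill stretch can be made arbitrarily steep. The proof repeats such a stretch at geometrically growing scales, along a trajectory that attracts its neighbors.

**Corollary 1.** Use either setting of Theorem 1, and write $\eta_t=t^{-p}$. Let $\lambda_t=\min\{1,\lambda t^{-q}\}$ with $\lambda,q>0$. For a nonlinear NS map, set

$$
\lambda^*=(1-p)\frac{\alpha}{1-\alpha}.
$$

1. If $q>1-p$, or if $q=1-p$ and $\lambda<\lambda^*$, the rates of Theorem 1 hold.
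2. If $q<1-p$, or if $q=1-p$ and $\lambda>\lambda^*$, some PL instance satisfying Assumptions 1 and 2 has
$$\mathbb Ef(X_T)=\Omega(T^{2q}),\qquad \frac1T\sum_{t\le T}\mathbb E\|\nabla f(X_t)\|=\Omega(T^q).$$

With $\operatorname{msign}$ instead, $\min_{t\le T}\mathbb E\|\nabla f(X_t)\|_*=\widetilde{\mathcal O}(T^{-\min\{q,1-p\}})$ for all $\lambda,q>0$.

**Remark 2.** For MVR2 with five standard steps and $n=1024$, Proposition 1 gives $0.15<\lambda^*<0.47$. The earlier sufficient condition allows only $\lambda<0.0056$. Thus $\lambda_t=0.15\,t^{-1/3}$ preserves the rate, while $\lambda_t=0.5\,t^{-1/3}$ can send the loss to infinity.

### 4.3 Constant Weight Decay

Let $\lambda_t\equiv\lambda>0$, $X_1=0$ and $R_1=0$. Define the total decay and its critical value by

$$
\Lambda_t=-\sum_{s<t}\ln(1-\eta_s\lambda)\approx\lambda\sum_{s<t}\eta_s,\qquad \Lambda^*=\ln\frac1{1-\alpha}.
$$

Then $\theta_t=1-e^{-\Lambda_t}$. For $\operatorname{msign}$, we have $\Lambda^*=\infty$.

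**Theorem 3.** In this setting, suppose that the gradients are exact and $\eta_t\le\varepsilon(1-\beta_{t+1})$ for all $t$.

1. For every $L$-smooth loss, $f(X_t)\le f(X_1)+8LD^2\varepsilon\Lambda_t/\lambda$ whenever $\Lambda_t\le\Lambda^*$.
2. Let $Q$ be an NS map, $\Lambda>\Lambda^*$ and $A>1$. There is a smooth loss with $f^*=0<f(X_1)$ such that, for all sufficiently small $\varepsilon$, we have $f(X_t)\ge Af(X_1)$ whenever $\Lambda_t\ge\Lambda$.

See Appendix F for the proof.

**Remark 3.** With the original coefficients, $\Lambda^*<0.87$ for $K=5$, and $\Lambda^*<3$ for every $K\ge1$. For the cubic, Proposition 1 gives $\Lambda^*=K\ln\frac32-\ln n+\mathcal O(1)$. With that iteration, the depth needed to guarantee descent grows linearly with the total decay.

The hyperparameters reported by Chang et al. (2025) give total decays of roughly $2$ on C4 and $11$ on CIFAR-10. Both runs train well. Our results indicate that explaining such runs requires structure beyond smoothness. For example, scale-invariant losses satisfy $\langle\nabla f(X),X\rangle=0$, which excludes the mechanism of Remark 1.

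## 5 Conclusion

Finite NS iterations and decoupled weight decay are compatible in the worst case when the saturation stays below the alignment constant. When the saturation tends to a larger value, practical Muon can diverge on a loss that gradient descent solves at a linear rate. Neither smaller learning rates at the same saturation nor variance reduction removes this failure. Exact orthogonalization does remove it, so under weight decay the NS error affects whether the method converges at all.

## Appendix A. Clarification of Theoretical Novelty

▶ **Borrowed ingredients.** The algorithm, the schedules of Theorem 1 and the lower estimates for $p_{\rm ns}$ come from Chang et al. (2025). The tracking recursions go back to Cutkosky and Orabona (2019) and Cutkosky and Mehta (2020). The inclusion $X_t\in R_t\mathcal C$ is the usual averaging argument for weight decay. The constant $\alpha$ is a multiplicative LMO accuracy, a notion familiar from Frank–Wolfe methods (Lacoste-Julien et al., 2013). Fitting a loss to a prescribed trajectory is an established technique; see Drori and Shamir (2020). Logarithmic spirals and logarithmic cutoffs are classical tools.

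▶ **New ingredients.** Theorem 1 is short once $\alpha$ and $\theta_t$ are identified. The main contribution is the converse at the same constant. It needs an attracting uphill trajectory for every $\theta>\alpha$, and a global PL loss that generates this trajectory.

## Appendix B. Newton–Schulz Geometry

Let $\Pi$ be the plane with orthonormal basis $e_1e_1^\top$ and $(e_2e_2^\top+e_3e_3^\top)/\sqrt2$. In these coordinates, put

$$
u(\vartheta)=(\cos\vartheta,\sin\vartheta),\qquad
w(\vartheta)=Q(u(\vartheta))=\big(\phi(\cos\vartheta),\sqrt2\,\phi(\sin\vartheta/\sqrt2)\big).
$$

A dot denotes differentiation in $\vartheta$.

**Lemma 1.** If $\phi$ is nonlinear, there is $\vartheta_0\in(0,\pi/2)$ at which $\langle u,\dot w\rangle\ne0$ and $w,\dot w$ are linearly independent.

*Proof.* Write $\phi'(s)=\psi(s^2)$ with $\psi$ a nonconstant polynomial. With $x=\sin^2\vartheta$,

$$
\langle u,\dot w\rangle=\sin\vartheta\cos\vartheta\,\big[\psi(x/2)-\psi(1-x)\big].
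$$

The two polynomials in brackets have different leading coefficients, so this function is not identically zero. On $[0,\pi/2]$, the vector $w$ moves from one axis to the other without vanishing. Hence $\det(w,\dot w)$ is not identically zero either. Both functions are analytic, so their zeros are isolated. ∎

*Proof of Proposition 1.*

**Part 1.** For $\operatorname{msign}$ and for linear $\phi$, the point $Q(G)$ maximizes $\langle G,\cdot\rangle$ over $\mathcal C$, so $\alpha=1$. For any NS map, compactness of the unit sphere gives $\alpha>0$. If $\alpha=1$, then $\vartheta\mapsto\langle u(\vartheta_0),w(\vartheta)\rangle$ is maximized at $\vartheta_0$. Lemma 1 excludes this for nonlinear $\phi$.

**Part 2.** Chang et al. (2025, Appendix D) prove

$$
\|Q(H)\|_2\le\tfrac54,\qquad \langle G,Q(G)\rangle\ge\frac{4\cdot3^K}{n+6\cdot3^K}\|G\|_*.
$$

These give the lower bound. Since $p_{\rm ns}(0.5545)>1.202$, we have $p_{\rm ns}([0,1])\supseteq[0,1.202]$. By induction, $\phi(s)=1.202$ for some $s\in[0,1]$. Taking $G=e_1e_1^\top$ and $H=\operatorname{diag}(s,\sqrt{1-s^2},0,\dots)$ gives $\alpha\le\phi(1)/1.202$.

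The first five iterates of $1$ are

$$
0.701,\quad 1.11362\ldots,\quad 0.72070\ldots,\quad 1.08997\ldots,\quad 0.69643\ldots
$$

This proves the claim for $K=5$. On $[0.68,1.14]$, the only critical point of $p_{\rm ns}$ is a minimum with value above $0.6818$, by the same appendix. Both endpoint values are below $1.14$. The interval is therefore invariant, and $\phi(1)\le1.14$ for every $K$.

**Part 3.** On $[0,1]$,

$$
1-\tfrac12(3s-s^3)=(1-s)^2(1+s/2)\le(1-s)^{3/2}.
$$

Iterating gives $1-e^{-\ell s}\le\phi(s)\le\min\{1,\ell s\}$. Let $\|G\|=1$, with singular values $s_i$. Then

$$
\|G\|_*-\langle G,Q(G)\rangle\le\sum_is_ie^{-\ell s_i}\le\frac n{e\ell}.
$$

Since $\|G\|_Q\le\|G\|_*$ and $\|G\|_*\ge1$, this bounds $1-\alpha$ from above.

For the other bound, take $s_2=\dots=s_n=1/(2\ell)$ and put $y=n/(18\ell)$. Then $\|G\|_*\le3/2$, and the difference above is at least $(n-1)/(4\ell)\ge3y$. Hence $\langle G,Q(G)\rangle\le(1-2y)\|G\|_*$. The condition $\ell\ge3n$ gives $e^{-\ell/\sqrt n}\le y$, so $\|G\|_Q\ge(1-y)\|G\|_*$. Thus $\alpha\le(1-2y)/(1-y)\le1-y$. ∎

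## Appendix C. Proof of Theorem 1

**Lemma 2.** Every step satisfies $\|X_{t+1}-X_t\|\le(1+\theta_t)D\eta_t$. If $f$ is $L$-smooth and $\theta_t\le\alpha$, then

$$
f(X_{t+1})\le f(X_t)-\eta_t(\alpha-\theta_t)\|\nabla f(X_t)\|_Q+3D\eta_t\|S_t\|+2LD^2\eta_t^2.
$$

*Proof.* The inclusion $\lambda_tX_t\in\theta_t\mathcal C$ gives the first claim. It also gives

$$
\langle M_t,Q(M_t)+\lambda_tX_t\rangle\ge(\alpha-\theta_t)\|M_t\|_Q.
$$

Replacing the first argument of the inner product by $\nabla f(X_t)$ costs at most $2D\|S_t\|$. The same replacement in the norm costs at most $D\|S_t\|$. Now apply $L$-smoothness. ∎

*Proof of Theorem 1.* Let $a_t=\mathbb E\|S_t\|^2$, so that $a_1\le\sigma^2$. We use the standard tracking recursions (Chang et al., 2025):

$$
\begin{aligned}
\text{MVR1:}\quad a_t&\le\beta_ta_{t-1}+\frac{L^2}{1-\beta_t}\mathbb E\|X_t-X_{t-1}\|^2+(1-\beta_t)^2\sigma^2,\\
\text{MVR2:}\quad a_t&\le\beta_ta_{t-1}+2L^2\mathbb E\|X_t-X_{t-1}\|^2+2(1-\beta_t)^2\sigma^2.
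\end{aligned}
$$

Put $s=1/2$ for MVR1, $s=2/3$ for MVR2, and $\nu=21(\sigma+LD)^2$. By Lemma 2, both recursions imply

$$
a_t\le(1-t^{-s})a_{t-1}+\nu t^{-2s}.
$$

For $t\ge2$,

$$
(1-t^{-s})\Big(\frac t{t-1}\Big)^s\le1-t^{-s}+\frac st\le1-\frac{t^{-s}}3.
$$

Induction gives $a_t\le3\nu t^{-s}$, and hence $\eta_t\mathbb E\|S_t\|\le8(\sigma+LD)/t$. Summing Lemma 2 proves (4).

If $\theta_t\le\alpha$ holds only for $t\ge t_0$, use the displacement bound with $\sup_t\theta_t$ and sum from $t_0$. The earlier iterates lie in a fixed bounded set, so only the constants change. The two rates follow from $\eta_t\ge\eta_T$. ∎

## Appendix D. Lemmas for Theorem 2

When $R_t>0$, define

$$
Y_t=-X_t/R_t,\qquad \tau_t=\ln R_t,\qquad h_t=\eta_t/R_{t+1}.
$$

Equations (1) and (3) become

$$
Y_{t+1}=Y_t+h_t\big(Q(M_t)-Y_t\big),\qquad \tau_{t+1}=\tau_t-\ln\big(1-h_t(1-\theta_t)\big).\tag{6}
$$

We will make $Y_t$ follow a periodic function of $\tau_t$. A prime denotes differentiation in $\tau$.

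**Definition.** A **ratchet** for $\theta$ consists of a period $P>0$, a unit matrix $E$, and three $C^\infty$ maps of period $P$: matrices $W(\tau)$, nonzero matrices $U(\tau)$, and self-adjoint operators $\mathcal H(\tau)$. With

$$
V=-(W+W'),\qquad \mathcal J=-I-\mathrm dQ(U)\mathcal H,
$$

they must satisfy the following conditions.

- **(R1)** $(1-\theta)W'=Q(U)-W$.
- **(R2)** $\langle E,V\rangle>0$ for all $\tau$, and $\langle U,V\rangle>0$ for some $\tau$.
- **(R3)** $\mathcal HV=U'+\kappa U$ for a smooth $P$-periodic scalar function $\kappa$.
- **(R4)** $(1-\theta)\mathcal A'+\mathcal A\mathcal J+\mathcal J^*\mathcal A\prec0$ for some smooth $P$-periodic $\mathcal A\succ0$.

The intended trajectory is $Z(\tau)=-e^\tau W(\tau)$, with $Z'=e^\tau V$ and gradient direction $U$. Condition (R1) is the equation of motion. Condition (R2) says that the trajectory never meets itself and sometimes goes uphill. Conditions (R3) and (R4) provide a compatible Hessian that makes it attracting.

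### D.1 Constructing a Ratchet

**Lemma 3.** Let $\alpha<\theta<1$. There are a unit matrix $E$ and a compact piecewise smooth path of nonzero matrices, starting at some $H$, with the following properties. For $v(U)=\theta Q(H)-Q(U)$, we have $\langle E,v(U)\rangle>0$ along the whole path and $\langle U,v(U)\rangle>0$ at its endpoint.

*Proof.* Since $\theta>\alpha$, there are nonzero $G,H$ with

$$
\langle G,Q(G)\rangle<\theta\langle G,Q(H)\rangle.
$$

By orthogonal equivariance and von Neumann's trace inequality, we may take both to be diagonal and nonnegative. By continuity, we may take their diagonal entries to be positive.

Let $O_s$ rotate the first two coordinates, with $O_se_1=\cos s\,e_1+\sin s\,e_2$. Follow $O_sH$ for $0\le s\le\epsilon$, and then follow the segment from $O_\epsilon H$ to $O_\epsilon G$. For small $\epsilon>0$, the endpoint has the required property.

Along this path, $-v(U)_{21}=Q(U)_{21}$ is positive except at $U=H$, where it is zero. At that point, $-v(H)_{11}=(1-\theta)Q(H)_{11}>0$. By compactness, $-v_{21}-\epsilon'v_{11}>0$ on the whole path for small $\epsilon'>0$. Take $E$ to be the normalization of $-(e_2+\epsilon'e_1)e_1^\top$. ∎

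**Lemma 4.** A ratchet exists for every $\theta\in(\alpha,1]$.

*Proof.* Once (R2) is established, we write $\hat E=E/\langle E,V\rangle$.

**Case 1: $\theta<1$.** Let $0<\delta\le1$ and $P\ge3$. On $[0,\delta]$, let $U$ run smoothly along the path of Lemma 3 and back, pausing at its corners and ends. Set $U=H$ on $[\delta,P]$, and extend periodically. The periodic solution of (R1) is

$$
W(\tau)=\frac1{1-\theta}\int_{-\infty}^\tau e^{-(\tau-s)/(1-\theta)}Q(U(s))\,ds.
$$

It satisfies $\|W-Q(H)\|\le C\delta$, uniformly in $P\ge3$. Therefore

$$
(1-\theta)V=\theta W-Q(U)=v(U)+\mathcal O(\delta).
$$

Fix $\delta$ so small that (R2) holds, with $\langle E,V\rangle$ bounded below independently of $P$. Define

$$
\mathcal H=U'\otimes\hat E+\hat E\otimes U'-\langle U',V\rangle\,\hat E\otimes\hat E.
$$

Then $\mathcal HV=U'$, which is (R3).

The operator $\mathcal H$ vanishes outside $[0,\delta]+P\mathbb Z$ and is bounded independently of $P$. Hence $\|\mathrm dQ(U)\mathcal H\|_{\rm op}\le j$ for a smooth $P$-periodic function $j$ whose integral over a period does not depend on $P$. Choose $P$ so large that its mean $\bar j$ is below one, and set

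$$
\mathcal A(\tau)=\exp\Big(\frac2{1-\theta}\int_0^\tau(\bar j-j)\Big)I.
$$

Since $\mathcal J+\mathcal J^*\preceq2(j-1)I$, the operator in (R4) is at most $2(\bar j-1)\mathcal A\prec0$.

**Case 2: $\theta=1$.** Here $\alpha<1$, so $\phi$ is nonlinear. Take $\vartheta_0$ from Lemma 1. Choose a unit $E\in\Pi$ and a number $b>0$ such that, at $\vartheta_0$,

$$
\langle E,\dot w\rangle=0,\qquad \langle E,w\rangle<0,\qquad b\,|\langle u,\dot w\rangle|>\langle u,w\rangle.
$$

Set $\vartheta(\tau)=\vartheta_0+\epsilon\sin(b\tau/\epsilon)$, $U=u(\vartheta)$ and $W=w(\vartheta)$. Then (R1) holds and $V=-w-\vartheta'\dot w$.

For small $\epsilon$, we have $\langle E,V\rangle>0>\langle E,W\rangle$ everywhere. The angle passes through $\vartheta_0$ with both velocities $\pm b$. At one of these passages $\langle U,V\rangle>0$, so (R2) holds. Define

$$
\mathcal H=\vartheta'\big(\dot u\otimes\hat E+\hat E\otimes\dot u-\langle\hat E,\dot u\rangle\,\dot u\otimes\dot u\big).
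$$

This operator is self-adjoint, has range in $\Pi$, and satisfies $\mathcal H\dot u=\vartheta'\hat E$. Expanding in the orthonormal basis $\dot u,u$ gives

$$
\mathcal HY=\langle\hat E,Y\rangle U'+\langle U,\mathcal HY\rangle U\qquad\text{for all }Y.
$$

Taking $Y=V$ proves (R3). By (2), $\mathcal J=-I-W'\otimes\hat E$. Its eigenvalues are $-1$ and

$$
-1-\langle\hat E,W'\rangle=\langle\hat E,W\rangle<0.
$$

The Lyapunov equation $\mathcal A\mathcal J+\mathcal J^*\mathcal A=-I$ therefore has a unique solution. It is positive definite, smooth and periodic, which proves (R4). ∎

### D.2 Realizing a Ratchet by a PL Loss

Call a function $g$ **self-similar** if $g(e^PX)=e^{2P}g(X)$.

**Lemma 5.** For every ratchet, there is a self-similar centered PL loss $f$, of class $C^\infty$ away from zero, such that $\mathcal Q(\tau,Y)=Q(\nabla f(-e^\tau Y))$ satisfies

$$
\mathcal Q(\tau,W(\tau))=Q(U(\tau)),\qquad \partial_Y\mathcal Q(\tau,W(\tau))=-\mathrm dQ(U)\mathcal H.\tag{7}
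$$

*Proof.*

**Step 1: the loss near the trajectory.** Let $I_0$ be a compact interval of length in $(0,P)$ on which $\langle U,V\rangle>0$. Choose a smooth $r_0>0$ with $r_0(\tau+P)=e^Pr_0(\tau)$ and $r_0'/r_0=\kappa$ outside $I_0+P\mathbb Z$. This is possible because $r_0'/r_0$ can be adjusted freely inside $I_0$.

Let $\rho\ge0$ be a nonzero smooth $P$-periodic function supported in $I_0+P\mathbb Z$. For $B>0$, put

$$
r=r_0(1+B\rho),\qquad G=rU,\qquad F(\tau)=\int_{-\infty}^\tau\langle G,Z'\rangle\,ds.
$$

The integral converges, and $F(\tau+P)=e^{2P}F(\tau)$. The coefficient of $B$ in $F$ is positive for every $\tau$. We can therefore fix $B$ so that $F>0$ on one period, and hence everywhere.

The function $r'/r-\kappa$ is supported where $\langle U,V\rangle>0$. It thus equals $k\langle U,V\rangle$ for a smooth periodic $k$. By (R3), the periodic self-adjoint operator

$$
\mathcal B=re^{-\tau}(\mathcal H+k\,U\otimes U)
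$$

satisfies $\mathcal BZ'=G'$.

By (R2), the map $\tau\mapsto\langle E,Z(\tau)\rangle$ is a diffeomorphism from $\mathbb R$ onto $(0,\infty)$. For $z=\langle E,X\rangle>0$, let $\varsigma(X)$ be the preimage of $z$. With $N=X-Z(\varsigma)$, define

$$
f_0(X)=F(\varsigma)+\langle G(\varsigma),N\rangle+\tfrac12\langle N,\mathcal B(\varsigma)N\rangle.
$$

This function is self-similar. At fixed $X$, the derivative of the right side in $\varsigma$ is $\frac12\langle N,\mathcal B'N\rangle$. Hence $\nabla f_0=G+\mathcal BN+\mathcal O(\|N\|^2)$. Along $Z$, the value, gradient and Hessian of $f_0$ are therefore $F$, $G$ and $\mathcal B$. By (2), any loss that agrees with $f_0$ near the trajectory satisfies (7).

**Step 2: straightening the trajectory.** By periodicity, the trajectory lies in a convex cone $\{z\ge c_0\|X\|\}$ with $c_0>0$. Let $\chi_0$ be smooth away from zero and homogeneous of degree zero. Take it equal to one on this cone and zero where $z\le c_0\|X\|/2$. Consider the vector field

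$$
\chi_0(X)\big(Z(\varsigma(X))-zE\big).
$$

It is smooth away from zero, is orthogonal to $E$, and has norm at most $C\|X\|$. Its time-one flow $\Phi$ is a diffeomorphism of the punctured space. This map preserves $z$ and commutes with multiplication by $e^P$. It carries the ray $\{zE:z>0\}$ onto the trajectory, along segments inside the cone.

Put $g_0=f_0\circ\Phi$. On the ray, $g_0$ is positive and has nonzero gradient.

**Step 3: a function without critical points that has the same values on the ray.** The directions $\pm\nabla g_0/\|\nabla g_0\|$ along the ray form two smooth closed curves. They cannot cover the unit sphere of $E^\perp$, whose dimension is at least two. Choose a unit $E_2\perp E$ that they miss.

Set $\omega=2\pi/P$ and $\zeta(X)=\langle E,X\rangle+i\langle E_2,X\rangle$. Choose a smooth $\Psi:\mathbb C\to(0,\infty)$ with $\Psi(e^{i\omega s})=e^{-2s}g_0(e^sE)$ for all $s$. Define

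$$
g_1(X)=\|X\|^2\,\Psi\Big(e^{i\omega\ln\|X\|}\frac{\zeta(X)}{\|X\|}\Big).
$$

This function is positive, self-similar, and equal to $g_0$ on the ray. Scaling $X$ by $e^s$ while rotating the $(E,E_2)$-plane by $-\omega s$ multiplies $g_1$ by $e^{2s}$. So $g_1$ has no critical point away from zero.

On the ray, $\nabla g_1\in\operatorname{span}(E,E_2)$, and the two gradients have the same $E$-component. If a convex combination of them vanished, that component would be zero and $\nabla g_0$ would be parallel to $E_2$. We have excluded this. By periodicity, every convex combination has norm at least $cz$ on the ray.

**Step 4: gluing.** Let $\chi$ be a smooth step from $0$ on $(-\infty,0]$ to $1$ on $[1,\infty)$. For $z>0$, set

$$
d=\|X-zE\|/z,\qquad \chi_\epsilon=\chi\big(\epsilon\ln(\epsilon/d)\big).
$$

Then $\chi_\epsilon=1$ near the ray, and $\chi_\epsilon=0$ for $d\ge\epsilon$. Extend it by zero to $z\le0$, and put $g=g_1+\chi_\epsilon(g_0-g_1)$.

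Where $d\le\epsilon$, we have $|g_0-g_1|\le Cz^2d$ and $\|\nabla\chi_\epsilon\|\le C\epsilon/(zd)$. Therefore

$$
\nabla g(X)=\chi_\epsilon\nabla g_0(zE)+(1-\chi_\epsilon)\nabla g_1(zE)+\mathcal O(\epsilon z).
$$

For small $\epsilon$, Step 3 shows that $g$ is positive and has no critical point away from zero.

Set $f=g\circ\Phi^{-1}$ and $f(0)=0$. This loss agrees with $f_0$ near the trajectory. Self-similarity and compactness of $\{1\le\|X\|\le e^P\}$ give

$$
f\asymp\|X\|^2,\qquad \|\nabla f\|\asymp\|X\|,\qquad \|\nabla^2f\|_{\rm op}\le C\qquad(X\ne0).
$$

So $\nabla f$ is globally Lipschitz, and $f$ is a centered PL loss. ∎

### D.3 Trapping the Iterates

Fix a ratchet and its loss $f$. Define

$$
\mathcal V(\tau,Y)=\big\langle Y-W(\tau),\mathcal A(\tau)(Y-W(\tau))\big\rangle,\qquad \mathcal V_t=\mathcal V(\tau_t,Y_t).
$$

**Lemma 6.** There are $v_0,\epsilon_0>0$ with the following properties. If $\mathcal V_t<v_0$, then $\|X_t\|\ge cR_t$. If, in addition,

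$$
\epsilon_t:=h_t+|\theta_t-\theta|+\|S_t\|/R_t\le\epsilon_0,
$$

then $\mathcal V_{t+1}<v_0$.

*Proof.* The map $\mathcal Q$ is periodic in $\tau$, so all estimates below are uniform. Since $\langle E,Z\rangle>0$, the matrix $W$ never vanishes. This gives the first claim for small $v_0$.

Consider the vector field $(1-\theta,\ \mathcal Q(\tau,Y)-Y)$. By (R1) and (7), the derivative of $Y-W$ along it is

$$
\mathcal J(Y-W)+\mathcal O(\|Y-W\|^2).
$$

By (R4), after shrinking $v_0$, the derivative of $\mathcal V$ along the field is at most $-c\mathcal V$ on $\{\mathcal V\le v_0\}$.

On this set, $\|\nabla f(X_t)\|\ge cR_t$. For small $\epsilon_0$, equation (2) then gives $\|Q(M_t)-\mathcal Q(\tau_t,Y_t)\|\le C\epsilon_t$. So (6) is an Euler step of length $h_t$ for the field, with error $\mathcal O(h_t\epsilon_t)$. Taylor's theorem yields

$$
\mathcal V_{t+1}\le(1-ch_t)\mathcal V_t+Ch_t\epsilon_t.
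$$

Choose $\epsilon_0$ so that also $c\epsilon_0<1$ and $C\epsilon_0\le cv_0$. ∎

**Lemma 7.** Let Assumption 3 hold, let $\theta_t$ be bounded, and let $\nabla f(X;\xi)=\nabla f(X)+\xi$. For every noise sequence and all $t\ge s$,

$$
\|S_t\|\le\|S_s\|+C\Big(1+\max_{s\le i\le t}\|\xi_i\|\Big).
$$

*Proof.* Put $\Delta_t=\beta_t(1-\gamma_t)(\nabla f(X_{t-1})-\nabla f(X_t))$. Lemma 2 and Assumption 3 give $\|\Delta_t\|\le C(1-\beta_t)$. From (1),

$$
S_t=\beta_tS_{t-1}+\Delta_t+(1-\beta_t)\xi_t+\gamma_t\beta_t(\xi_t-\xi_t').\tag{8}
$$

For MVR2 the last term vanishes, and unrolling proves the claim. For MVR1, the sequence $\widetilde S_t=S_t-\gamma_t\xi_t$ satisfies

$$
\widetilde S_t=\beta_t\widetilde S_{t-1}+\Delta_t+(1-\beta_t)(1-\gamma_t)\xi_t+\beta_t(\gamma_{t-1}-\gamma_t)\xi_{t-1}.
$$

Unroll this recursion and use $\sum_t|\gamma_{t-1}-\gamma_t|\le1$. ∎

## Appendix E. Proofs of Theorem 2 and Corollary 1

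*Proof of Theorem 2.* Take $f$ from Lemmas 4 and 5. Choose $R_1>0$ so that $X_1$ is interior to $R_1\mathcal C$. Since $R_t\sim\theta/\lambda_t\to\infty$ and $\eta_t$ is bounded, we have $h_t\to0$. Equation (6) then gives $\sum_th_t=\infty$.

Call a run *trapped* if $\mathcal V_t<v_0$ from some time on. By Lemma 6, a trapped run satisfies (5).

Fix a nondecreasing sequence $b_t\to\infty$ with $b_t\ge1$ and $\lambda_tb_t\to0$. Lemmas 6 and 7 give a time $t_*$ with the following property. Suppose that $s\ge t_*$ and

$$
\mathcal V_s<v_0,\qquad \|S_s\|<1,\qquad \|\xi_s\|<b_s.\tag{9}
$$

Then $\mathcal V_{t+1}<v_0$ for each $t\ge s$ such that $\|\xi_i\|\le b_i$ for all $s<i\le t$.

**Step 1: reaching the trap.** The coefficient of $\xi_t$ in $M_t$ is positive. Hence a suitable noise sequence produces any prescribed sequence of momenta.

First prescribe $M_t=U(\tau_t)$. By (6) and (R1),

$$
Y_{t+1}-W(\tau_{t+1})=(1-h_t)\big(Y_t-W(\tau_t)\big)+o(h_t).
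$$

So $\mathcal V_t\to0$. At a sufficiently late time $t_0\ge t_*$, switch to $M_t=\nabla f(X_t)$. Lemma 6 keeps $\mathcal V_t<v_0$ from then on.

For $t>t_0$, equation (8) with $S_t=S_{t-1}=0$ gives $\|\xi_t\|\le\max\{\|\xi_{t-1}\|,C\}$. The required noise is therefore bounded, and (9) holds at some time $t_1>t_0$.

All momenta in this run are nonzero, so it depends continuously on the noise up to time $t_1$. Thus (9) holds at $t_1$ for every $(\xi_1,\dots,\xi_{t_1})$ in a nonempty open set $\mathcal U$.

**Step 2: Gaussian noise.** Take $b_t=C_1\sqrt{\ln(t+1)}$. For large $C_1$, a union bound gives $\|\xi_t\|\le b_t$ for all $t$ with probability at least $1/2$. The set $\mathcal U$ has positive probability, and the later noise is independent of the first $t_1$ terms. So with positive probability, $\mathcal V_t<v_0$ for all $t\ge t_1$. Since $f\ge0$, this proves part 2.

**Step 3: exact gradients.** With exact gradients, the two options in (1) coincide. A run on another loss $\tilde f$ is an MVR1 run on $f$ with noise

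$$
\xi_t=\nabla\tilde f(X_t)-\nabla f(X_t).
$$

We build the noise of Step 1, for MVR1, into $\tilde f$.

Enlarge $t_*$ beforehand so that $\mathcal V_t<v_0$ implies $\|\nabla f(X_t)\|>2$ for $t\ge t_*$. Choose $t_2>t_1$ so that, for $t>t_2$, the condition $\mathcal V_t<v_0$ implies

$$
\|X_t\|>1+D\max_{s\le t_1}R_s.\tag{10}
$$

Each level set of $Q$ is Lebesgue null, because $Q$ is analytic and nonconstant away from zero. Hence, for almost every $(\xi_1,\dots,\xi_{t_2})$, the points $X_1,\dots,X_{t_2}$ are distinct and nonzero. Likewise, all $M_t$ and $\nabla f(X_t)+\xi_t$ with $t\le t_2$ are nonzero. Choose such a sequence whose first $t_1$ terms lie in $\mathcal U$ and whose remaining terms are very small.

Surround these points by disjoint closed balls of small radius $\varrho<1$ that avoid the origin. Let $\chi_1$ be a smooth bump supported in the open unit ball and equal to one near zero. We modify $f$ inside each ball.

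- For $t\le t_1$, choose a linear operator $\Omega$ with $e^{\Omega^*}\nabla f(X_t)=\nabla f(X_t)+\xi_t$. A skew operator plus a multiple of the identity suffices. Compose $f$ with the time-one flow of $\chi_1((X-X_t)/\varrho)\,\Omega(X-X_t)$. This flow is a diffeomorphism, so it creates no critical point.
- For $t_1<t\le t_2$, add $\chi_1((X-X_t)/\varrho)\langle\xi_t,X-X_t\rangle$. This changes the gradient by at most $C\|\xi_t\|\le1$, with $C$ independent of $\varrho$. For small $\varrho$, it preserves positivity and creates no critical point.

The resulting $\tilde f$ agrees with $f$ outside a compact set that avoids the origin. It is therefore a centered PL loss. Its exact-gradient run reproduces the chosen run through time $t_2$.

After that time, (10) keeps any iterate with $\mathcal V_t<v_0$ out of the first $t_1$ balls. Its effective noise then has norm at most $1\le b_t$. By induction, the run is trapped.

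Finally, all conditions used through time $t_2$ persist under small changes of $X_1$. This proves part 1. ∎

*Proof of Corollary 1.* Equation (3) gives

$$
\theta_{t+1}=\frac{\lambda_{t+1}}{\lambda_t}\big(\theta_t+\eta_t\lambda_t(1-\theta_t)\big)=(1-x_t-y_t)\theta_t+x_t,
$$

where $x_t\sim\lambda t^{-p-q}$ and $y_t\sim q/t$. Since $\sum_ty_t=\infty$, we get $\theta_t\to\lim x_t/(x_t+y_t)$. This limit is $0$ if $q>1-p$, is $\lambda/(\lambda+1-p)$ if $q=1-p$, and is $1$ if $q<1-p$.

Theorems 1 and 2 now give both cases, since additive Gaussian noise satisfies Assumptions 1 and 2.

For $\operatorname{msign}$, the radius $R_t$ decreases whenever $\theta_t>1$. As $\lambda_t$ decreases to zero, $\theta_t\le1=\alpha$ eventually holds and then persists. The weights in (4) are $\eta_t(1-\theta_t)=R_{t+1}-R_t$. Their sum has order $R_T\asymp T^{\min\{q,1-p\}}$. ∎

## Appendix F. Proof of Theorem 3

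Here $\theta_t\le1$ and $S_1=0$. Equation (8) and Lemma 2 give $\|S_t\|\le2LD\varepsilon$. Summing Lemma 2 and using $\sum_{s<t}\eta_s\le\Lambda_t/\lambda$ proves part 1.

For part 2, rescale so that $\lambda=1$. Pick $s_0\in(\Lambda^*,\Lambda)$ and apply Lemma 3 with $\theta=1-e^{-s_0}$. Let $U(s)$ run smoothly along the path and back during $[s_0,s_0+\delta]$, where $s_0+\delta<\Lambda$. Set $U=H$ at all other times, and solve

$$
Z'=-Z-Q(U),\qquad Z(0)=0.
$$

Before $s_0$, the velocity $Z'$ is a positive multiple of $v(H)$. During the excursion, it equals $v(U)+\mathcal O(\delta)$. Afterwards it keeps its direction, and $Z$ tends to $Z_\infty=-Q(H)$ along a segment. For small $\delta$, we therefore have $\langle E,Z'\rangle>0$ throughout, and $\langle U,Z'\rangle>0$ on an interval within the excursion.

Let $\rho\ge0$ be a nonzero smooth bump supported in that interval. Put

$$
G=(1+B\rho)U,\qquad F(0)=1+\int_0^\infty|\langle U,Z'\rangle|\,ds,\qquad F'=\langle G,Z'\rangle.
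$$

Then $F\ge1$. For large $B$, we also have $F(s)\ge2AF(0)$ for all $s\ge s_0+\delta$.

Define $\varsigma(X)$ by $\langle E,Z(\varsigma)\rangle=\langle E,X\rangle$, and consider

$$
F(\varsigma)+\langle G(\varsigma),X-Z(\varsigma)\rangle.
$$

This function is defined on a slab and is affine near both of its faces. It thus extends smoothly to all matrices. Multiply it by a nonnegative compactly supported cutoff that equals one near the closure of the trajectory and vanishes where the function is negative. The result is a smooth loss $f\ge0$ with $f^*=0$, $f(Z)=F$ and $\nabla f(Z)=G$.

The curve $Z$ solves $X'=-X-Q(\nabla f(X))$, and this field is smooth near it. Iteration (1) is the Euler scheme for the field, with steps at most $\varepsilon$ and velocity errors $\mathcal O(\varepsilon)$. By the discrete Grönwall inequality, it follows $Z$ within $\mathcal O(\varepsilon)$ on every bounded time interval.

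Near $Z_\infty$, the gradient equals $H$, so

$$
X_{t+1}-Z_\infty=(1-\eta_t)(X_t-Z_\infty)+\mathcal O(\eta_t\varepsilon).
$$

For small $\varepsilon$, a fixed small ball around $Z_\infty$ is therefore invariant, and $f\ge AF(0)$ on it. Since $\Lambda_t=(1+\mathcal O(\varepsilon))\sum_{s<t}\eta_s$, part 2 follows. ∎

## Appendix G. Future Work

We do not settle the boundary case $\theta=\alpha$, or schedules whose saturation crosses $\alpha$ infinitely often. The hard losses are worst-case constructions, and we have not estimated their condition numbers or the trapping probability under Gaussian noise. The paper contains no experiments. It would be useful to measure how often $\langle M_t,Q(M_t)+\lambda_tX_t\rangle$ is negative in real training, since this quantity detects the uphill mechanism directly.
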